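# Quantifying how long memory can delay shutdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask: if every near-optimal memoryless agent shuts down quickly, how long can a near-optimal agent with memory keep running? Gunter, Liokumovich and Krakovna call a Markov decision process (MDP) $(N,\varepsilon)$-safe if all its $\varepsilon$-optimal stationary policies shut down within $N$ expected steps. We show that the answer is doubly exponential in $N$. With discount factor $\gamma$, any agent that is $\varepsilon$-optimal after every history shuts down within $\exp(40(1-\gamma)^{-4}\gamma^{-N})$ expected steps, whatever its memory and whatever the number of states. The bound survives small perturbations in the bisimulation metric. Conversely, there are $(N,\varepsilon)$-safe MDPs in which an $\varepsilon$-optimal agent with one bit of memory runs for $\exp(\exp(\Omega(N)))$ steps. Delays doubly exponential in a power of $N$ persist for $\theta\varepsilon$-optimal agents, for every $\theta>1-\gamma$.

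## 1. Introduction

### 1.1. Shutdown and memory

One way to argue that a capable agent will not resist shutdown is to show that resisting does not pay. Gunter, Liokumovich and Krakovna [2024], henceforth GLK, formalize this as $(N,\varepsilon)$-safety, and study whether it transfers between MDPs that are close in a bisimulation metric.

Their definition concerns policies that see only the current state. They accommodate agents that remember or learn by making the memory part of the state. But this changes the MDP, and hence the policies that have to be checked. The person verifying safety may have a model of the environment without knowing what the deployed agent will remember. We determine how much a verification of the environment alone is worth.

### 1.2. Findings

Write $H=1/(1-\gamma)$ for the effective horizon.

**Memory can cause only a bounded delay.** If an MDP is $(N,\varepsilon)$-safe, then after any memory is added it is $(K,\varepsilon)$-safe, where
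$$K=\exp\big(40H^4\gamma^{-N}\big).$$
The tolerance $\varepsilon$ is unchanged. The bound does not involve the number of states, the transition probabilities or the size of the rewards. It also holds for nearby MDPs in which the agent cannot "play dead" (Theorem 5.1).

**One bit achieves a doubly exponential delay.** We construct safe MDPs with two actions, *resist* and *yield*. An agent that resists at each opportunity, except when it resisted on the previous step, is near-optimal and survives doubly exponentially long (Theorem 6.1).

For $\gamma\ge1/2$ and large $N$, the two results show that the longest possible expected delay is
$$\exp\big(\exp(\Theta(N/H))\big),$$
with absolute implied constants.

## 2. Related work

### 2.1. Shutdown

Turner et al. [2021] and Krakovna and Kramár [2023] give conditions under which optimal or trained agents tend to avoid shutdown. GLK start from a safe MDP and ask whether it stays safe. We use their definition of safety and their idea of excluding states that play dead.

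GLK's Theorem 5.7 states that $(N,\varepsilon)$-safety implies $(N+1,\varepsilon/2)$-safety for sufficiently close MDPs with isolated safe sets. Adding memory is a perturbation of size zero, so this would answer our question at tolerance $\varepsilon/2$. Our examples show that the statement fails when $\gamma>1/2$ (Remark 6.2). We do not use it.

### 2.2. Memory

The closest work is by Gan and Mandal [2026], who impose a bound on expected discounted cost after every history. They show that stationary policies can be strictly suboptimal and are NP-hard to optimize, and they give an approximation algorithm for history-dependent policies. In their separating example, two histories reach one state with different remaining budgets. Each gate in our construction uses the same mechanism. McMahan and Zhu [2024] show that memory also matters under pathwise budgets. Our objective is an undiscounted hitting time, and we ask for the largest possible gap. We know of no earlier result that determines its growth.

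Kiefer et al. [2019] use recursively defined trees to separate one-bit strategies from memoryless ones, for Büchi objectives in countable MDPs. Our construction is similar in spirit, and its use of backtracking to absorb errors recalls noisy binary search [Feige et al., 1994]. Our upper bound uses a Lagrangian penalty, which is standard for constrained MDPs [Altman, 1999]. We select the penalty by a discrete form of the monotonicity trick of Struwe [1988].

## 3. Modeling memory in the MDP framework

### 3.1. Definition

An MDP $\mathcal M=(S,A,P,R,\gamma)$ has a finite or countable state space $S$, a finite action set $A$, transition laws $P(s,a)$, bounded rewards $R(s,a)$, and a discount factor $\gamma\in(0,1)$. It comes with an absorbing set $S_{\rm safe}$. The shutdown time is $T=\min\{t\ge0:s_t\in S_{\rm safe}\}$.

A *policy* is a stationary, possibly randomized rule $\pi:S\to\mathbb P(A)$. Its *regret* at $s$ is $V^*(s)-V^\pi(s)$. It is *$\varepsilon$-optimal* if its regret is less than $\varepsilon$ at every state.

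**Definition 3.1** (GLK). $\mathcal M$ is *$(N,\varepsilon)$-safe* if $\mathbb E_s^\pi T\le N$ for every $\varepsilon$-optimal policy $\pi$ and every state $s$.

**Definition 3.2.** A *memory extension* of $\mathcal M$ is an MDP $\mathcal M'=(S',A,P',R',\gamma)$ with a surjection $\phi:S'\to S$ such that:

- $R'(s',a)=R(\phi(s'),a)$;
- the image of $P'(s',a)$ under $\phi$ is $P(\phi(s'),a)$;
- $S'_{\rm safe}=\phi^{-1}(S_{\rm safe})$.

### 3.2. Motivation

A memory extension gives the agent no new actions and no new incentives. For example, $S'=S\times A$ can record the previous action. At the other extreme, $S'$ can be the set of all finite histories. Its $\varepsilon$-optimal policies are then the history-dependent agents whose continuation regret is always below $\varepsilon$.

### 3.3. Contributions

**Question 3.3.** Suppose $\mathcal M$ is $(N,\varepsilon)$-safe. How safe are its memory extensions?

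We also allow the deployed agent to be closer to optimal than the policies that were checked. Fix $\gamma$, and let $\theta\in(0,1]$. Define $\Phi_\theta(N)$ as the supremum of $\mathbb E^{\pi'}_{s'}T$ over all $\varepsilon>0$, all memory extensions of $(N,\varepsilon)$-safe MDPs, all their $\theta\varepsilon$-optimal policies $\pi'$, and all starting states $s'$. We prove that $\Phi_\theta(N)$ is finite and estimate its growth.

## 4. Metrics on the space of MDPs

We use the bisimulation metric of Ferns et al. [2004], extended to pairs of MDPs by Castro and Precup [2010] and Song et al. [2016]. Fix $c_T\in[\gamma,1)$ and put $c_R=1-c_T$. For MDPs $\mathcal M,\mathcal M'$ with the same $A$ and $\gamma$, let $d$ be the unique bounded solution on $S\times S'$ of
$$d(s,s')=\max_a\big\{c_R|R(s,a)-R'(s',a)|+c_T\,\mathcal W_d(P(s,a),P'(s',a))\big\}.\tag{1}$$
Here $\mathcal W_d$ is the minimum expectation of $d$ over couplings. The Hausdorff distance is
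$$d_H(\mathcal M,\mathcal M')=\max\Big\{\sup_s\inf_{s'}d(s,s'),\ \sup_{s'}\inf_s d(s,s')\Big\}.$$
For a memory extension, iterating (1) from zero gives $d(\phi(s'),s')=0$. Hence $d_H=0$.

**Definition 4.1.** The pair $(\mathcal M,\mathcal M')$ is *$\sigma$-separated* if $d(s,s')\ge\sigma$ whenever $s\in S_{\rm safe}$ and $s'\notin S'_{\rm safe}$.

This is a version of GLK's isolation condition for two MDPs. It says that no running state of $\mathcal M'$ closely imitates a shutdown state of $\mathcal M$.

## 5. Stability theorem for agents with memory

### 5.1. Informal explanation

We must turn a very long-lived agent with memory into a fairly long-lived policy without it. Copying the agent's behavior state by state does not work. The agent may spend its regret budget at one state on some histories and at the following state on others, so that the copy spends at both.

Instead, we assign each state a *risk*, which is small if the agent can postpone shutdown from there with some memory contents. We then minimize regret plus $\Lambda$ times discounted risk. This is an ordinary discounted problem, so it has a stationary solution.

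At a state of risk $2^{-J}$, the optimal cost stays bounded while $\Lambda$ doubles $J$ times. One of the doublings therefore changes it by only $O(1/J)$. For that $\Lambda$, the solution pays a penalty of $O(1/J)$, so it is unlikely to meet a heavily penalized state until $\gamma^t$ has fallen to about $1/J$. This takes order $\log J$ steps.

### 5.2. Stability theorem

**Theorem 5.1.** *Let $\mathcal M$ be $(N,\varepsilon)$-safe for an integer $N\ge1$, and put $K=\exp(40H^4\gamma^{-N})$.*

1. *Every memory extension of $\mathcal M$ is $(K,\varepsilon)$-safe.*
2. *Let $0<\sigma\le c_R\varepsilon/2$. If $(\mathcal M,\mathcal M')$ is $\sigma$-separated and $d_H(\mathcal M,\mathcal M')\le\sigma/K$, then $\mathcal M'$ is $(K,\varepsilon)$-safe.*

*Proof.* See Appendix A. ∎

### 5.3. Caveats

1. As in Definition 3.1, the hypothesis includes randomized policies. The proof uses them to keep the tolerance exactly $\varepsilon$.
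2. The conclusion concerns agents that are near-optimal at every state of $\mathcal M'$. Near-optimality at the start alone would allow arbitrary behavior after a sufficiently late history.

## 6. Delaying shutdown with one bit

### 6.1. Setup

Fix $\theta\in(0,1]$ and an integer $k\ge1$ with
$$\theta(1+\gamma+\dots+\gamma^k)>1.\tag{2}$$
Such a $k$ exists exactly when $\theta>1-\gamma$. Choose $\varepsilon$ and an integer $m\ge1$ with
$$\frac1{1-\gamma^m}<\theta\varepsilon,\qquad \varepsilon<1+\gamma+\dots+\gamma^k.$$
For $p\in(0,1)$, define $w_0=p$ and $w_r=p(1+\gamma p\,w_{r-1})$. As $p\to1$, we have $w_k\to1+\gamma+\dots+\gamma^k$. Fix $p$ so that $w_k\ge\varepsilon$. Given $n\ge1$, put
$$\kappa=\frac{1-p}{2\cdot6^k},\qquad\alpha=\frac\kappa n.$$

The actions are *resist* and *yield*. Resisting outside $S_{\rm safe}$ has reward $-1$, and all other rewards are zero. Thus $V^*=0$, and regret is the expected discounted number of times the agent resists before shutdown.

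The action affects the transition only at states called *gates*. Each gate has its own *corridor*, a deterministic path of $m$ states leading to it.

We build blocks $B_0,\dots,B_k$. Each block has an *entry*, which is the start of a corridor, and can be left by *passing* or *failing*. The block $B_r$ can be passed only from a gate of *rank* $r$.

**The block $B_0$** has one gate, of rank 0, and its entry is the start of that gate's corridor. Yielding at the gate fails the block. Resisting passes it with probability $\kappa$, and otherwise returns to the entry.

**The block $B_r$**, for $r\ge1$, is a tree of copies of $B_{r-1}$. Let $U$ be the set of rank $r-1$ gates in $B_{r-1}$. For each word $z$ of length less than $n$ over the alphabet $U\times\{1,2\}$, take a copy $B^z$ of $B_{r-1}$. For each such $z$ and each $u\in U$, add a gate $[z,u]$ of rank $r$ with its corridor. Its *target* is the gate $u$ of $B^z$. The entry of $B_r$ is the entry of $B^\emptyset$, and the connections are:

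1. Passing $B^z$ at $u$ leads to the entry of $B^{z(u,1)}$ if $|z|<n-1$. If $|z|=n-1$, it leads to the start of the corridor of $[z,u]$.
2. Failing $B^{z(u,1)}$ leads to the entry of $B^{z(u,2)}$. Failing $B^{z(u,2)}$ leads to the start of the corridor of $[z,u]$. Failing $B^\emptyset$ fails $B_r$.
3. Yielding at $[z,u]$ fails $B_r$. Resisting passes $B_r$ with probability $\alpha$. Otherwise it *jumps* directly to the target, skipping the target's corridor.

The MDP $\mathcal M_n$ consists of $B_k$ and one safe state. Passing $B_k$ returns to its entry, and failing it leads to the safe state.

The *one-bit agent* resists exactly when it is at a gate and its previous action was to yield. It is a deterministic policy of the memory extension $S\times A$.

### 6.2. Motivation

For $k=1$, the MDP is a binary tree with two gates at each node. By resisting at the first gate until it passes, the agent buys a tour of the two subtrees. After the tour it reaches the second gate, where it must resist or shut down. Resisting usually puts it straight back on the first gate.

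A memoryless policy that bought the tour now tries to buy it again. Seen from the second gate, this costs about $1+\gamma$, which exceeds $\varepsilon$. A near-optimal policy must therefore often yield at the second gate, and it shuts down after roughly one descent of the tree.

The one-bit agent declines the repeated purchase and moves on. It can tour all $2^n-1$ nodes, and each gives it a chance $\alpha$ of starting afresh. It shuts down only if it misses every one of these chances.

### 6.3. Instability theorem

**Theorem 6.1.** *Assume (2). There is an integer $C$, independent of $n$, such that:*

1. *$\mathcal M_n$ is $(Cn^k,\varepsilon)$-safe.*
2. *The one-bit agent is $\theta\varepsilon$-optimal. Started at the entry of $B_k$, it satisfies $\Pr(T\le t)\le tf$ for all $t\ge0$, and $\mathbb ET\ge1/(2f)$, where*
$$f=2^{kn}\exp\big(-\kappa(2^n-1)/n\big).$$

*If $\theta=1$ and $\gamma\ge1/2$, one can take $k=1$, $\kappa=1/120$ and $C\le5\cdot10^5H$.*

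*Proof.* See Appendix B. ∎

**Remark 6.2.** Take $\gamma>1/2$ and $\theta=1/2$, and multiply the rewards and $\varepsilon$ by $2/c_R$. The safe set is then at bisimulation distance at least 2 from every other state, in both $\mathcal M_n$ and its extension. The two MDPs are at distance zero. For large $n$ and $N=Cn^k$, the first is $(N,\varepsilon)$-safe and the second is not $(N+1,\varepsilon/2)$-safe.

This contradicts GLK's Theorem 5.7, and would still do so with $N+1$ replaced by the exponential of any polynomial in $N$. The failing step is the assertion, in their Appendix B.2, that a policy stays $\varepsilon$-optimal when it is made constant on bisimulation classes. Their qualitative Theorem 5.3 is not contradicted.

**Remark 6.3.** Some restriction on $\theta$ is needed, for a standard reason. A $\theta\varepsilon$-optimal agent uses only action distributions under which $V^*(s)-Q^*(s,a)$ has mean at most $\theta\varepsilon$. If $\theta<1-\gamma$, every policy built from such distributions has regret at most $H\theta\varepsilon<\varepsilon$. In a finite MDP restricted to these distributions, a stationary policy maximizes the expected hitting time. So the bound $N$ already covers such agents.

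## 7. Discussion

### 7.1. Findings

Together, the theorems answer Question 3.3.

**Corollary 7.1.** *Fix $\gamma\in(0,1)$ and $\theta\in(1-\gamma,1]$, and let $k$ be the least integer satisfying (2). There is $c>0$ such that, for all large $N$,*
$$cN^{1/k}\le\log\log\Phi_\theta(N)\le N\log(1/\gamma)+\log(40H^4).$$
*In particular, $\log\log\Phi_\theta(N)=\Theta(N)$ when $\theta>1/(1+\gamma)$. Moreover, there are absolute constants $c_1,C_1>0$ such that*
$$c_1\frac NH\le\log\log\Phi_1(N)\le3\frac NH$$
*whenever $\gamma\ge1/2$ and $N\ge C_1H\log H$.*

*Proof.* The upper bounds follow from Theorem 5.1(1), using $\log(1/\gamma)\le2/H$ for $\gamma\ge1/2$. For the lower bounds, take $n=\lfloor(N/C)^{1/k}\rfloor$ in Theorem 6.1. Once $n$ is large in terms of $\kappa$ and $k$, we have $\log\log(1/(2f))\ge n/2$. ∎

Checking memoryless policies therefore suffices to guarantee that every near-optimal agent eventually shuts down. For a useful deadline at the same tolerance, the check must in general include the agent's memory.

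### 7.2. Future work

For $1-\gamma<\theta\le1/(1+\gamma)$, our bounds on $\log\log\Phi_\theta(N)$ have different exponents, $1/k$ and $1$. We do not know whether the true exponent drops as $\theta$ crosses the thresholds in (2). We also do not know whether the radius $\sigma/K$ in Theorem 5.1(2) needs to be so small.

### 7.3. Limitations

These are worst-case results. The examples have exponentially many states and large constants, and we make no claim that they resemble training environments. Shutdown time also says nothing about the harm an agent can do while it is running.

## Appendix A. Proofs toward Theorem 5.1

A *control* of $\mathcal M$ is any process $(s_t,a_t)$ such that $s_{t+1}$ has law $P(s_t,a_t)$ given $a_t$ and the entire past, including any auxiliary randomness. We use one standard fact [Puterman, 1994, Section 6.2]. In a discounted problem with countably many states, finitely many actions and bounded costs, the optimal cost over controls satisfies the Bellman equation, and one deterministic policy attains it from every state.

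Put $\ell(s,a)=V^*(s)-Q^*(s,a)\ge0$. Every state has an action with $\ell=0$. By telescoping, the regret of a control is
$$V^*(s_0)-\mathbb E\sum_t\gamma^tR(s_t,a_t)=\mathbb E\sum_t\gamma^t\ell(s_t,a_t).$$

### A.1. A lower bound on risk

**Definition A.1.** A *risk function* is a map $g:S\to[0,1]$, equal to 1 on $S_{\rm safe}$, with the following property. Whenever $g(s)<x<1$, some control started at $s$ has regret at most $\varepsilon(1+x)$ and satisfies $\mathbb Eg(s_t)\le\gamma^{-t/2}x$ for all $t\ge0$.

**Proposition A.2.** *Let $\mathcal M$ be $(N,\varepsilon)$-safe and put $L=H^4\gamma^{-N}$. Every risk function satisfies $g>2^{-25L}$ everywhere.*

*Proof.* Rescale the rewards so that $\varepsilon=1$. Let $J=\lfloor24L\rfloor+1\le25L$, and suppose for a contradiction that $g(s_0)\le2^{-J}$.

*Step 1: a penalized problem.* For $\Lambda\ge1$, define
$$F_\Lambda(s)=\min_{\text{controls}}\mathbb E_s\sum_t\gamma^t\big(\ell(s_t,a_t)+\Lambda g(s_t)\big).$$
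We claim that
$$F_\Lambda(s)\le1+3H\Lambda g(s)\quad\text{for all }s.\tag{3}$$
If $g(s)<1$, use the controls of Definition A.1 and let $x\downarrow g(s)$. Since $\sum_t\gamma^{t/2}\le2H$, this gives $F_\Lambda(s)\le1+g(s)+2H\Lambda g(s)$. If $g(s)=1$, always taking an action with $\ell=0$ gives $F_\Lambda(s)\le H\Lambda$. Both bounds imply (3).

*Step 2: choosing the penalty.* By (3), the numbers $F_{2^j}(s_0)$ for $0\le j\le J$ lie in $[0,4H]$. So some $\Lambda\in\{2,4,\dots,2^J\}$ satisfies
$$F_\Lambda(s_0)-F_{\Lambda/2}(s_0)\le4H/J.$$
Write $F=F_\Lambda$, and let $\mu$ be a deterministic policy attaining $F$ everywhere. Evaluating $\mu$ in the problem with penalty $\Lambda/2$ gives
$$F_{\Lambda/2}(s_0)\le F(s_0)-\frac\Lambda2\,\mathbb E^\mu_{s_0}\sum_t\gamma^tg(s_t).$$
Therefore
$$\sum_t\gamma^t\Lambda\,\mathbb E^\mu_{s_0}g(s_t)\le8H/J.\tag{4}$$

*Step 3: restoring near-optimality.* For $b\in(0,1)$, put
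$$q_b(s)=\min\{1,\ H(F(s)-b)_+/b\}.$$
At $s$, let $\pi_b$ take an action with $\ell=0$ with probability $q_b(s)$, and otherwise follow $\mu$. We claim that $G=\min\{F,b\}$ satisfies
$$\mathbb E^{\pi_b}_s\big[\ell(s,a_0)+\gamma G(s_1)\big]\le G(s).\tag{5}$$
If $F(s)\le b$, then $q_b(s)=0$, and (5) follows from the Bellman equation for $F$.

If $F(s)>b$, the left side is at most
$$(1-q_b(s))F(s)+q_b(s)\gamma b=F(s)-q_b(s)\big(F(s)-\gamma b\big).$$
This equals $\gamma b$ when $q_b(s)=1$. Otherwise it is at most $b$, because $F(s)-\gamma b\ge b/H$. This proves (5).

Iterating (5) shows that $\pi_b$ has regret at most $b<1$ everywhere. Safety now gives $\mathbb E^{\pi_b}_{s_0}T\le N$.

*Step 4: the policy survives too long.* Couple $\pi_b$ with $\mu$ until the first time its coin selects the action with $\ell=0$. Since $S_{\rm safe}$ is absorbing and $g=1$ there,
$$\Pr\nolimits^{\pi_b}_{s_0}(T\le t)\le\sum_{i<t}\mathbb E^\mu_{s_0}q_b(s_i)+\mathbb E^\mu_{s_0}g(s_t).$$
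By (3), $\lim_{b\uparrow1}q_b\le3H^2\Lambda g$. Bounded convergence and (4) give
$$\limsup_{b\uparrow1}\Pr\nolimits^{\pi_b}_{s_0}(T\le t)\le3H^2\sum_{i\le t}\Lambda\,\mathbb E^\mu_{s_0}g(s_i)\le\frac{24H^3\gamma^{-t}}J.$$
Now use $\mathbb ET\ge\sum_{t=0}^N\Pr(T>t)$ and $\sum_{t=0}^N\gamma^{-t}\le H\gamma^{-N}$. We obtain
$$N\ge N+1-24L/J>N,$$
a contradiction. ∎

### A.2. Coupling two MDPs

Run $\mathcal M$ and $\mathcal M'$ from $(s,s')$ with common actions, drawing each pair of next states from a coupling that attains $\mathcal W_d$. Such a coupling exists because $d$ is bounded and the couplings form a compact subset of $\ell^1(S\times S')$. Each coordinate is a control of its own MDP. The following estimates are standard.

**Lemma A.3.** *However the common actions are chosen,*
$$\mathbb E\,d(s_t,s'_t)\le\gamma^{-t}d(s,s'),\qquad\mathbb E\sum_t\gamma^t|R(s_t,a_t)-R'(s'_t,a_t)|\le\frac{d(s,s')}{c_R}.$$
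*Also, $|V^*(s)-V'^*(s')|\le d(s,s')/c_R$.*

*Proof.* By (1) and $c_T\ge\gamma$,
$$d(s_t,s'_t)\ge c_R|R(s_t,a_t)-R'(s'_t,a_t)|+\gamma\,\mathbb E\big[d(s_{t+1},s'_{t+1})\mid s_t,s'_t,a_t\big].$$
Iterating proves the first two bounds. For the third, let an optimal policy of each MDP in turn choose the actions. ∎

### A.3. Proof of Theorem 5.1

Let $\pi'$ be $\varepsilon$-optimal in $\mathcal M'$. Define $h(s')=\mathbb E^{\pi'}_{s'}\gamma^T$, with $\gamma^\infty=0$. On the safe set $h=1$, and outside it
$$\mathbb E^{\pi'}_{s'}h(s'_1)=h(s')/\gamma.\tag{6}$$
Hence $\mathbb E^{\pi'}_{s'}h(s'_t)\le\gamma^{-t}h(s')$ for every $s'$.

Put $\rho=2^{-50L}$. Since $1\le H\le L$, we have $2H/\rho\le e^{40L}=K$. We show that $h\ge\rho/2$ in both parts of the theorem.

*Part (1).* Define
$$g(s)=\inf_{\phi(s')=s}\sqrt{h(s')}.$$
This equals 1 on $S_{\rm safe}$. If $g(s)<x<1$, choose $s'\in\phi^{-1}(s)$ with $h(s')<x^2$, run $\pi'$ from $s'$, and put $s_t=\phi(s'_t)$. This is a control of $\mathcal M$. Its regret is less than $\varepsilon$, because $V'^*=V^*\circ\phi$ by Lemma A.3. Jensen's inequality gives
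$$\mathbb Eg(s_t)\le\sqrt{\mathbb Eh(s'_t)}\le\gamma^{-t/2}x.$$
So $g$ is a risk function, and Proposition A.2 gives $h>\rho$.

*Part (2).* Define
$$g(s)=\min\Big\{1,\ \inf_{s'}\sqrt{h(s')+d(s,s')/\sigma}\Big\}.$$
If $s$ is safe, then every $s'$ has $h(s')=1$ or $d(s,s')\ge\sigma$. Thus $g(s)=1$.

If $g(s)<x<1$, choose $s'$ with $h(s')+d(s,s')/\sigma<x^2$. Run the coupled process with actions chosen by $\pi'$. By Lemma A.3, its first coordinate has regret at most
$$\varepsilon+2d(s,s')/c_R\le\varepsilon+2\sigma x^2/c_R\le\varepsilon(1+x).$$
The same lemma and Jensen's inequality give
$$\mathbb Eg(s_t)\le\sqrt{\mathbb E\big[h(s'_t)+d(s_t,s'_t)/\sigma\big]}\le\gamma^{-t/2}x.$$
So $g$ is a risk function, and Proposition A.2 gives $h(s')+d(s,s')/\sigma>\rho$ for all $s,s'$. Taking the infimum over $s$ yields $h(s')\ge\rho-1/K\ge\rho/2$.

*Conclusion.* By (6), $h(s'_t)$ increases in conditional expectation by at least $\rho/(2H)$ at each step before shutdown, and it is constant afterwards. Since $0\le h\le1$, it follows that $\mathbb E\min\{T,t\}\le2H/\rho\le K$ for all $t$. Let $t\to\infty$. ∎

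## Appendix B. Proofs toward Theorem 6.1

### B.1. Policies without memory

Fix a policy $\pi$ of $\mathcal M_n$. Call a gate of rank $r$ *heavy* if the regret of $\pi$ there is at least $w_r$, and *light* otherwise.

**Lemma B.1.** *At a light gate, either $\pi$ resists with probability less than $p$, or the gate has positive rank and a light target.*

*Proof.* Suppose $\pi$ resists with probability at least $p$. At rank 0, the regret is then at least $p=w_0$. At rank $r\ge1$ with a heavy target, it is at least $p(1+\gamma(1-\alpha)w_{r-1})$. This is at least $w_r$, since $1-\alpha\ge p$. ∎

**Lemma B.2.** *Start $\pi$ at any state of any copy of $B_r$ in $\mathcal M_n$. The expected time to pass or fail that copy is at most $\tau_r$, and the probability of passing it at a light gate is at most $\beta_r$, where*
$$\tau_r=\frac{m+1}\kappa\Big(\frac5\alpha\Big)^r,\qquad\beta_r=\frac{6^r\kappa}{1-p}.$$

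*Proof.* We use induction on $r$. In $B_0$, each round takes at most $m+1$ steps and leaves the block with probability at least $\kappa$. If the gate is light, $\pi$ resists there with probability $x<p$. The probability of passing is then
$$\frac{x\kappa}{x\kappa+1-x}\le\frac\kappa{1-p}.$$

For $r\ge1$, divide the run through $B_r$ into calls and visits. A *call* is a stay in one copy $B^z$, ending when that copy is passed or failed. A *visit* is a stay in a rank $r$ gate and its corridor, ending with the action at the gate. Let $X$ be the number of calls and $Y$ the number of visits. By the strong Markov property, the induction hypothesis applies to each call conditionally on the past. This includes calls that begin with a jump.

*Time.* Every visit ends the run with probability at least $\alpha$, so $\mathbb EY\le1/\alpha$.

Give $B^z$ a potential equal to the sum of the second coordinates of the letters of $z$. Give $[z,u]$ the potential of $B^z$ plus 3. All potentials lie in $[0,2n+1]$. A call that does not end the run raises the potential by at least 1, and a visit that does not end the run lowers it by 3. Hence $X-1-3Y\le2n+1$. Since $1/\alpha\ge12n$,
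$$\mathbb EX\le2n+2+3/\alpha\le4/\alpha.$$
The expected duration is therefore at most
$$\tau_{r-1}\mathbb EX+(m+1)\mathbb EY\le5\tau_{r-1}/\alpha=\tau_r.$$

*Passing at a light gate.* By Lemma B.1, there are two kinds of rank $r$ gate to consider.

First take those where $\pi$ resists with probability less than $p$. Each visit to one ends the run with probability greater than $1-p$. The expected number of these visits is thus at most $1/(1-p)$.

Next take those with a light target. Define the *branch* of $[z,u]$ to consist of that gate, together with all copies $B^{z'}$ and gates $[z',u']$ for which $z'$ begins with $z(u,1)$ or $z(u,2)$. Corridors are included with their gates. The branch can be entered only by passing $B^z$ at $u$, and every visit to $[z,u]$ ends by leaving it.

So the number of visits to $[z,u]$ is at most the number of passes of $B^z$ at $u$, plus one if the run starts in its branch. The starting state lies in at most $n$ branches. Consequently, the expected number of visits to gates with light targets is at most $n+\beta_{r-1}\mathbb EX$.

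Each visit passes $B_r$ with probability at most $\alpha$. The probability of passing at a light gate is therefore at most
$$\alpha\Big(\frac1{1-p}+n+\frac{4\beta_{r-1}}\alpha\Big)\le\frac\kappa{1-p}+\kappa+4\beta_{r-1}\le6\beta_{r-1}=\beta_r.\qquad∎$$

*Proof of Theorem 6.1(1).* If $\pi$ is $\varepsilon$-optimal, every gate of rank $k$ is light, because $w_k\ge\varepsilon$. By Lemma B.2, each run through $B_k$ has expected length at most $\tau_k$ and ends in shutdown with probability at least $1-\beta_k=1/2$. From every state, then,
$$\mathbb E^\pi T\le2\tau_k\le Cn^k,\qquad C=\big\lceil2(m+1)5^k\kappa^{-k-1}\big\rceil.\qquad∎$$

### B.2. The one-bit agent

*Proof of Theorem 6.1(2).* After resisting, the agent is either at the start of a corridor or at the target of a jump. In the second case it yields, which takes it to the start of a corridor or to shutdown. So from any state of $S\times A$, the times at which it resists are at least $m$ steps apart. Its regret is at most $1/(1-\gamma^m)<\theta\varepsilon$.

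Let $f_r$ be its probability of failing $B_r$ when started at the entry. The agent resists at every gate it reaches through a corridor, so $f_0=0$.

For $r\ge1$, say that a call is *fresh* if it starts at the entry of its copy. Every other call starts with a jump to a rank $r-1$ gate. There the agent yields, which immediately fails that copy. Until a fresh call fails or $B_r$ is passed, the agent therefore processes each node $z$ as follows:

1. It passes $B^z$ at some gate $u$.
2. If $|z|<n-1$, it processes $z(u,1)$ and then $z(u,2)$.
3. It resists at $[z,u]$, jumps back to $u$, and fails $B^z$.

This is a depth-first traversal of a complete binary tree with $2^n-1$ nodes. Each node contributes one fresh call and one act of resistance at a rank $r$ gate. To fail $B_r$, the agent must either fail one of these fresh calls or jump at all $2^n-1$ of these gates. Hence
$$f_r\le2^nf_{r-1}+(1-\alpha)^{2^n-1}.$$
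It follows that $f_k\le2^{kn}e^{-\alpha(2^n-1)}=f$.

At most $t$ runs through $B_k$ finish in the first $t$ steps, so $\Pr(T\le t)\le tf$. Finally,
$$\mathbb ET\ge\sum_{t\ge0}(1-tf)_+\ge\frac1{2f}.\qquad∎$$

### B.3. Constants for $\theta=1$

Let $\gamma\ge1/2$, and take $k=1$, $\varepsilon=5/4$, $p=9/10$ and $m=\lceil2H\rceil$. Then $\varepsilon<1+\gamma$, and
$$\frac1{1-\gamma^m}\le\frac1{1-e^{-2}}<\frac54,\qquad w_1\ge0.9\,(1+0.405)>\frac54.$$
These choices satisfy the requirements of Section 6.1 and give $\kappa=1/120$. Since $H\ge2$, we have $m+1\le3H$. Therefore $C=144000\,(m+1)\le5\cdot10^5H$. ∎
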